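# A Polynomial Bound for the Piecewise-Linear Simplex Algorithm on Randomly Shifted Meshes

Claude

*Autonomous unpublished manuscript*

The piecewise-linear simplex algorithm can be applied to a separable convex program by generating breakpoints and slopes that approximate the objective. This paper asks whether they can be generated so that the algorithm is provably fast. Meshes are constructed for arbitrary closed convex terms, without reference to the constraints, and are shifted at random. Suppose that the program has $n$ variables and has interior primal and dual solutions. Refining the meshes one at a time, and reoptimizing by the parametric rule, then halves a guaranteed bound on the error in at most $4n^2$ expected iterations, for every constraint matrix. The first approximation is solved from given interior solutions in $O(n^{5/2})$ expected iterations, times a logarithmic factor that measures their centrality. For a linear program, one fixed piecewise-linear objective suffices thereafter, and each halving takes $O(n^{3/2})$ expected iterations. Exact real arithmetic is assumed.

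*Key words:* Simplex methods, piecewise-linear programming, separable programming, parametric programming, probabilistic analysis.

## 1. Introduction

Fourer's simplex algorithm [10, 11] minimizes a convex separable piecewise-linear (P-L) function subject to linear equations. It can work with infinitely many breakpoints, so long as they are generated when needed, and it can therefore be applied to P-L approximations of a separable convex objective. Section 5 of [11] gives conditions under which it then terminates. No bound on the number of iterations is given, and the algorithm is contrasted there with nonlinear methods that use curvature to converge rapidly.

Generated breakpoints are a matter of choice, however. They are usually placed so as to make the approximation accurate. Can they also be placed so as to make the simplex algorithm fast?

This paper shows that they can, for any program whose interior primal and dual starting solutions are given. The approximations are randomized and successively refined. The expected number of iterations needed to reach an error $\varepsilon$ is then $4n^2\log_2(1/\varepsilon)$ at most, plus a term independent of $\varepsilon$. No smoothness or strong convexity is required. The constraints are not perturbed, and no condition number or subdeterminant enters the bound.

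The bounds count simplex iterations in exact real arithmetic. They do not count the one-dimensional calculations that generate the meshes, or the selection of an initial basis. Nor do they give a polynomial pivot rule for a prescribed linear or P-L program, since the basic solutions visited are those of the approximations.

### Outline

The rest of this introduction fixes the terminology. Section 2 defines randomly shifted meshes and constructs one for each convex term and each accuracy.

Section 3 contains the central estimate. When one term of the objective is changed, reoptimization follows a parametric path. The expected number of corners on this path is an integral of products of basis determinants, and the Cauchy–Schwarz inequality removes the constraint matrix from that integral.

Section 4 applies the estimate to successive refinement and to the solution of the first approximation. Section 5 treats linear programs, for which the meshes are geometric and the simplex algorithm follows the central path.

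### Separable convex programs

The problem is to

$$\text{Minimize } f(x)=\sum_{k=1}^n f_k(x_k)\quad\text{subject to } Ax=b,$$

where each $f_k$ is closed, proper and convex. Bounds on variables are expressed by infinite values. The $m\times n$ matrix $A=[a_1,\dots,a_n]$ has rank $m\ge1$, and $d=n-m\ge1$. For an index set $B$, the corresponding submatrix is $A_B$; if it is square and nonsingular, $B$ is a *basis*.

Let $X_k$ and $V_k$ be the interiors of the domains of $f_k$ and of its conjugate $f_k^*$. A *pair* $(x,v)$ consists of a solution to $Ax=b$ and a vector $v=\pi A$. It is *interior* if $x_k\in X_k$ and $v_k\in V_k$ for all $k$. **An interior pair $(x^0,v^0)$ is assumed to exist throughout.** Fixed variables, and free variables with linear costs, must thus be eliminated in advance.

The *gap* of the $k$th term at a point $(y,u)$ of the plane is

$$\Phi_k(y,u)=f_k(y)+f_k^*(u)-yu\ \ge 0 .$$

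The gap of a pair is $\sum_k\Phi_k(x_k,v_k)$. By weak duality it bounds the *error* of $x$, which is the amount by which $f(x)$ exceeds the optimal value.

Two identities will be used repeatedly. Any two pairs satisfy

$$\sum_k (x_k-x_k')(v_k-v_k')=0, \tag{1.1}$$

and any two points of finite gap satisfy

$$\Phi_k(y,u')+\Phi_k(y',u)=\Phi_k(y,u)+\Phi_k(y',u')+(y-y')(u-u'). \tag{1.2}$$

### The piecewise-linear simplex algorithm

In the notation of [11], a convex P-L function $[c/\gamma]_k$ has slope $c_k^{(h)}$ between the breakpoints $\gamma_k^{(h)}$ and $\gamma_k^{(h+1)}$. The graph of its subdifferential is a *staircase* $\Gamma_k$. All P-L functions below have open domains. A solution $x$ therefore minimizes their sum $[c/\gamma]$ exactly when it belongs to a pair having $(x_k,v_k)\in\Gamma_k$ for all $k$. Such a pair is *optimal*.

In a given pair, variable $k$ is *at a breakpoint* if $x_k$ is some $\gamma_k^{(h)}$, and is *on a slope* if $v_k$ is some $c_k^{(h)}$. At least one of these holds at every point of $\Gamma_k$.

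In a *basic solution*, the $d$ variables outside some basis are at breakpoints. An *iteration* moves one of these nonbasic variables, holds the others fixed, and adjusts the basic variables. It may end wherever a moving variable reaches a breakpoint, provided that the objective has strictly decreased all the way. That variable then becomes nonbasic. As in [11, Section 4], a variable may start out nonbasic at an *artificial* breakpoint, which has equal slopes on its two sides and is discarded once the variable moves.

## 2. Meshes

A sequence of breakpoints and slopes can be shifted if its index is regarded as a continuous parameter. The first part of this section establishes the elementary properties of programs obtained by random shifts. The second part fits such sequences to a given convex function.

### Shifted meshes

For $\delta>0$, a *$\delta$-mesh* for variable $k$ consists of two increasing $C^1$ diffeomorphisms, $\gamma_k:\mathbb R\to X_k$ and $c_k:\mathbb R\to V_k$, such that

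$$\gamma_k'(\tau)\,c_k'(\tau)\ge\delta\quad\text{and}\quad \gamma_k'(\tau+1)\,c_k'(\tau)\ge\delta\qquad\text{for all }\tau. \tag{2.1}$$

A *shift* $\sigma_k\in[0,1)$ selects the P-L function whose breakpoints and slopes are

$$\gamma_k^{(h)}=\gamma_k(h+\sigma_k),\qquad c_k^{(h)}=c_k(h+\sigma_k),\qquad h\in\mathbb Z .$$

This function is infinite outside $X_k$. Shifts are always independent and uniformly distributed.

By (2.1) and the Cauchy–Schwarz inequality, the length of any piece, multiplied by the jump in slope at either of its ends, is at least $\delta$. Thus (2.1) is a scale-free relative of the hypothesis of [11, Property 14], which bounds lengths and jumps separately.

**Property 1.** *Let every variable have a shifted $\delta$-mesh.*

(a) *The level sets of $[c/\gamma]$ on $Ax=b$ are compact subsets of $\prod_kX_k$.*

(b) *With probability one, in every pair the variables at breakpoints lie outside some basis, and the variables on slopes lie inside some basis.*

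(c) *With probability one there is exactly one optimal pair, and its $x$ is a nondegenerate basic solution.*

**Proof.** Subtracting $v_k^0x_k$ from each term changes the objective by a constant on $Ax=b$. For all large $h$, $c_k^{(h-1)}>v_k^0$, and so the modified term rises along piece $h$ by at least

$$(c_k^{(h)}-c_k^{(h-1)})(\gamma_k^{(h+1)}-\gamma_k^{(h)})\ge\delta .$$

The same reasoning applies as $h\to-\infty$. Each modified term thus tends to infinity at both ends of $X_k$, which proves (a).

If a set of variables lies outside no basis, then $Ax=b$ implies a nontrivial linear equation in those variables alone. If a set lies inside no basis, then its entries of $\pi A$ satisfy a nontrivial linear equation. A specified choice of breakpoints or slopes satisfies such an equation with probability zero, and there are countably many choices. This proves (b).

An optimal pair exists by (a). By (b), at most $d$ of its variables are at breakpoints and at most $m$ are on slopes. Since these two sets cover all $n$ variables, they are disjoint and the second is a basis. Any other optimal solution forms an optimal pair with the same $v$. It therefore has the same nonbasic values, and coincides with $x$. Finally, the basic slopes determine $v$. □

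It is convenient to describe the staircases through the inverse functions $\xi_k=\gamma_k^{-1}$ and $\eta_k=c_k^{-1}$. Write

$$w_k=\xi_k(x_k)-\eta_k(v_k).$$

Then $(x_k,v_k)\in\Gamma_k$ if and only if $0\le w_k\le1$ and

$$\xi_k(x_k)\equiv\sigma_k\quad\text{or}\quad\eta_k(v_k)\equiv\sigma_k\pmod 1. \tag{2.2}$$

The first alternative places the variable at a breakpoint, and the second places it on a slope. On the staircase, both hold exactly when $w_k$ is $0$ or $1$.

### A mesh for an arbitrary convex function

Condition (2.1) asks for a coarse mesh, whereas accuracy asks for a fine one. The two requirements can always be met to within a constant factor.

**Property 2.** *For each $f_k$ and each $\mu>0$ there is a $0.6\mu$-mesh such that, for every shift, $\Phi_k\le2.3\mu$ on the whole staircase.*

**Proof.** Drop the subscript $k$. The function $y\mapsto\exp((uy-f(y))/\mu)$ is integrable exactly when $u\in V$. Let $M(u)$, $\rho(u)$ and $\kappa(u)$ be the mean, standard deviation and third central moment of the distribution that it defines. Differentiation gives

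$$M'=\rho^2/\mu,\qquad(\rho^2)'=\kappa/\mu .$$

Two known facts apply. Because the parameter set $V$ of this exponential family is open, $M$ maps $V$ onto the interior $X$ of the support [3, Theorem 3.6]. Because the distributions are log-concave, $|\kappa|\le2\rho^3$ [4].

Introduce a parameter $\tau$ by $d\tau=\rho\,du/\mu$, and write the curve $(M(u),u)$ as $(\bar x(\tau),\bar v(\tau))$. As functions of $\tau$,

$$\bar x'=\rho,\qquad \bar v'=\mu/\rho,\qquad |(\ln\rho)'|=|\kappa|/(2\rho^3)\le1. \tag{2.3}$$

If $\tau$ were bounded above, then (2.3) would make both $X$ and $V$ bounded above. That is impossible, since $f^*$ is finite for all large $u$ when $X$ is bounded above. The same holds below, and so $\tau$ ranges over all of $\mathbb R$. Define

$$\gamma(\tau)=\bar x(\tau),\qquad c(\tau)=\bar v(\tau+\tfrac12).$$

By (2.3), both products in (2.1) are at least $\mu e^{-1/2}>0.6\mu$.

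To bound the gap, fix $u\in V$. The convex function $\Phi(\cdot,u)$ vanishes at some $y^*$. If $Z(\beta)=\int e^{-\beta\Phi(y,u)}dy$, then

$$\beta Z(\beta)=\int\exp\bigl(-\beta\,\Phi(y^*+y/\beta,u)\bigr)\,dy,$$

which is nondecreasing in $\beta$ by convexity. Hence $-Z'/Z\le1/\beta$. At $\beta=1/\mu$ this says that $\Phi(\cdot,u)$ has mean at most $\mu$. Jensen's inequality gives $\Phi(M(u),u)\le\mu$.

Every point of a staircase has the form $(\bar x(\tau_1),\bar v(\tau_2))$ with $|\tau_1-\tau_2|\le\frac12$. By (1.2), its gap is at most

$$2\mu+\bigl(\bar x(\tau_2)-\bar x(\tau_1)\bigr)\bigl(\bar v(\tau_2)-\bar v(\tau_1)\bigr)
=2\mu+\mu\int_{\tau_1}^{\tau_2}\!\!\int_{\tau_1}^{\tau_2}\frac{\rho(s)}{\rho(t)}\,ds\,dt .$$

After symmetrization in $s$ and $t$, the integrand is at most $\cosh\frac12$. The gap is thus at most $(2+\frac14\cosh\frac12)\mu<2.3\mu$. □

This mesh will be called the mesh of *level* $\mu$. It depends only on $f_k$ and $\mu$. For $f_k(y)=qy^2/2$ it gives the chord interpolation of [11, Section 5], with spacing $\sqrt{\mu/q}$. For a linear term on $[0,\infty)$ its breakpoints form a geometric progression.

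The smooth curve in the proof comes from the entropic barrier construction of Bubeck and Eldan [4]. The bound on the mean gap is a standard estimate in simulated annealing [14].

## 3. Corners

Suppose that the $k$th term of a P-L objective is replaced, after an optimal solution has been found. This section first expresses the work of reoptimization as a number of corners, and then bounds the expectation of that number.

A *$k$-pair* is a pair having $(x_i,v_i)\in\Gamma_i$ for all $i\ne k$. Its *position* is the point $(x_k,v_k)$. Since staircases are monotone, (1.1) shows that any two $k$-pairs satisfy

$$(x_k-x_k')(v_k-v_k')\le0. \tag{3.1}$$

A *corner* is a $k$-pair in which some variable $j\ne k$ is both at a breakpoint and on a slope. These notions do not depend on the $k$th term.

### Reoptimization

The simplex algorithm can be steered by the parametric rule of Gass and Saaty [12], as follows.

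- If $x_k$ is initially nonbasic, it enters from an artificial breakpoint.
- While $x_k$ is basic, it carries the provisional slope $v_k$. This is moved toward the true slope until the reduced cost of some nonbasic variable reaches zero, and that variable enters.
- An iteration ends when a variable other than $x_k$ reaches a breakpoint, or when the objective ceases to decrease.

The effect is to keep the other variables optimal for the current value of $x_k$.

**Property 3.** *Let the terms $i\ne k$ come from meshes satisfying Property 1(b). Let the $k$th term be a convex P-L function for which the program has compact level sets and a unique optimal pair $(x',v')$, with $x'$ basic. From any $k$-pair $(x,v)$ of finite objective value, the parametric rule reaches $x'$ in at most $1+N/2$ iterations, where $N$ is the number of corners with position in the rectangle spanned by $(x_k,v_k)$ and $(x_k',v_k')$.*

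**Proof.** For $z$ between $x_k$ and $x_k'$, minimize the objective with the $k$th variable fixed at $z$. A minimizer $x(z)$ exists, and forms a $k$-pair with any vector of multipliers. It is unique, because the variables on slopes have independent columns and the remaining values are determined by the multipliers.

The objective value at $x(z)$ is convex in $z$, with its only minimum at $x_k'$. It therefore decreases strictly from $x$ to $x'$. All of the $x(z)$ lie in one compact level set, which involves finitely many breakpoints. Hence they solve an ordinary parametric linear program, and form a polygonal path.

By Property 1(b), either $d-1$ or $d$ of the variables $i\ne k$ are at breakpoints in $x(z)$. Call $z$ *critical* in the second case. Then $x(z)$ is a basic solution in which variable $k$ is basic, and there are finitely many such $z$. Between critical values the same $d-1$ variables remain fixed, so each such stretch of the path is one iteration. If the initial value is not critical, the other $m$ variables $i\ne k$ are on slopes and form a basis, with $x_k$ nonbasic at its artificial breakpoint.

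It remains to find two corners for each critical $z$ strictly between $x_k$ and $x_k'$. At such a $z$ the vector $\pi$ is determined by $t=\pi a_k$ and the slopes of the other $m-1$ basic variables. The values of $t$ that give $k$-pairs form a nonempty closed interval, which lies between $v_k$ and $v_k'$ by (3.1). At each end of the interval a nonbasic variable is on a slope, so each end gives a corner. The two ends are distinct, since otherwise $m+1$ variables would be on slopes. □

### The expected number of corners

Say that a set $\mathcal R$ in the plane has *thickness at most $E$* if

$$(y'-y)(u-u')\le E\qquad\text{for all }(y,u),(y',u')\in\mathcal R .$$

The thickness of an axis-parallel rectangle is at most its area. An unbounded band around an increasing curve may also have small thickness.

**Theorem 1.** *Let every variable $i\ne k$ have a shifted $\delta$-mesh. Let $\mathcal R$ be a Borel set of thickness at most $E$ that does not depend on the shifts. Then the expected number of corners with position in $\mathcal R$ is at most*

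$$2(n-1)\sqrt{E/\delta}.$$

**Proof.** The idea is to treat the shifts as functions of the corner that they produce, and to integrate over all possible corners.

*Jacobians.* Let $\mathcal M$ be the set of pairs with $x_i\in X_i$ and $v_i\in V_i$ for $i\ne k$. It is open in an affine space of dimension $n$. Normalize volume on $\mathcal M$ so that the Jacobian of $n$ functions is the determinant of those functions, together with $Ax$, with respect to $(x,\pi)$. The Jacobian of the functions $\alpha_ix_i-\beta_iv_i$ is then

$$\det\begin{pmatrix}\operatorname{diag}\alpha&-(\operatorname{diag}\beta)A^{T}\\ A&0\end{pmatrix}
=\sum_{|B|=m}(\det A_B)^2\prod_{i\in B}\beta_i\prod_{i\notin B}\alpha_i . \tag{3.2}$$

This follows from a Schur complement and the Cauchy–Binet formula when all $\alpha_i\ne0$, and by continuity otherwise. Also, for any two $m$-sets $B$ and $B'$, the Jacobian of $(x_i)_{i\notin B}$ and $(v_i)_{i\in B'}$ is

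$$\pm\det A_B\,\det A_{B'}. \tag{3.3}$$

*Coordinates.* Put $w=(w_i)_{i\ne k}$ and $\zeta=x_k-v_k$. If two points of $\mathcal M$ have the same $w$, then for each $i\ne k$ the differences $x_i-x_i'$ and $v_i-v_i'$ have the same sign or both vanish. By (1.1), the two points satisfy (3.1). If they also have the same $\zeta$, every term of (1.1) is nonnegative, and the points coincide.

Thus $(w,\zeta)$ is injective on $\mathcal M$. By (3.2), its Jacobian has absolute value $D=D_0+D_1>0$, where

$$D_0=\sum_{B\not\ni k}(\det A_B)^2\prod_{i\in B}\eta_i'\prod_{i\notin B+k}\xi_i',\qquad
D_1=\sum_{B\ni k}(\det A_B)^2\prod_{i\in B-k}\eta_i'\prod_{i\notin B}\xi_i' .$$

Hence $(w,\zeta)$ is a system of coordinates on all of $\mathcal M$. For fixed $w$, (3.1) shows that $x_k$ is nondecreasing and $v_k$ is nonincreasing over the whole set of admissible $\zeta$. Taking $(\alpha_k,\beta_k)$ to be $(1,0)$ and then $(0,1)$ in (3.2) gives

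$$\partial x_k/\partial\zeta=D_0/D,\qquad \partial v_k/\partial\zeta=-D_1/D. \tag{3.4}$$

*Counting.* Property 1(b) holds for the variables $i\ne k$, by the same proof. Almost surely, therefore, each corner has a unique *type* $(j,\omega,J)$. Variable $j$ is both at a breakpoint and on a slope, with $w_j=\omega\in\{0,1\}$. Of the $n-2$ variables other than $j$ and $k$, a set $J$ of $m-1$ are on slopes, and the remaining set $K$ of $d-1$ are at breakpoints.

Let $Y_{j\omega}$ be the part of $\mathcal M$ where $w\in[0,1]^{n-1}$, $w_j=\omega$, and the position is in $\mathcal R$. By (2.2), the corners of type $(j,\omega,J)$ to be counted are the points of $Y_{j\omega}$ at which

$$\Psi=\bigl((\eta_i(v_i))_{i\in J},\ (\xi_i(x_i))_{i\in K+j}\bigr)$$

equals the vector of shifts modulo 1. The area formula [9] states that the integral of the number of preimages under a $C^1$ map equals the integral of its absolute Jacobian. Since the shifts are uniform, the expected number of these corners is the integral over $Y_{j\omega}$ of the absolute Jacobian of $\Psi$ with respect to $(w_i)_{i\ne j,k}$ and $\zeta$.

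That Jacobian is also the Jacobian of $(\Psi,w_j)$ with respect to $(w,\zeta)$. Because $\Psi$ includes $\xi_j(x_j)$, the function $w_j$ may be replaced by $\eta_j(v_j)$. By (3.3), the absolute value is

$$\xi_j'\eta_j'\,\lambda_J\,|\det A_{J+j}\,\det A_{J+k}|\,/\,D,\qquad\text{where }\lambda_J=\prod_{i\in J}\eta_i'\prod_{i\in K}\xi_i'. \tag{3.5}$$

*Summation.* The definitions of $D_0$ and $D_1$ give

$$\sum_J\eta_j'\lambda_J(\det A_{J+j})^2\le D_0,\qquad \sum_J\xi_j'\lambda_J(\det A_{J+k})^2\le D_1 .$$

Moreover $\xi_j'\eta_j'\le1/\delta$ on $Y_{j\omega}$, by (2.1). By the Cauchy–Schwarz inequality and (3.4), the sum of (3.5) over $J$ is at most

$$\frac{\sqrt{D_0D_1}}{\sqrt\delta\,D}=\frac1{\sqrt\delta}\,\Bigl|\frac{\partial x_k}{\partial\zeta}\,\frac{\partial v_k}{\partial\zeta}\Bigr|^{1/2}.$$

Fix $w$, and integrate this expression over the admissible $\zeta$ between any two whose positions $(y,u)$ and $(y',u')$ lie in $\mathcal R$. Monotonicity and the Cauchy–Schwarz inequality bound the result by

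$$\sqrt{(y'-y)(u-u')/\delta}\le\sqrt{E/\delta}.$$

The same bound follows for the integral over all $\zeta$ with position in $\mathcal R$. The other coordinates range within a unit cube, and there are $2(n-1)$ choices of $(j,\omega)$. □

The bound is sharp to within a constant factor. Take $\gamma_i(\tau)=c_i(\tau)=\tau$, $\delta=1$, $b=0$ and $n=2m$. If $A$ has independent standard normal entries, then $|\det A_{J+j}\det A_{J+k}|$ has mean $(2/\pi)m!$ and $D$ has mean $\binom nm m!$. (Here $\pi$ is the numerical constant.) There are $\frac n4\binom nm$ choices of $(j,J)$, so for some $A$ the sum of (3.5) over all types is at least $n/\pi$. The curves of constant $w$ are parallel lines, each of which has $\zeta$-length at least $2\ell-O(1)$ in the square $[-\ell,\ell]^2$. With $E=4\ell^2\to\infty$, the expected number of corners is thus at least $(n/\pi-o(1))\sqrt E$.

No such bound holds if the meshes and data may be chosen after the shifts. Near the left end of a horizontal segment, a staircase coincides with that of a linear term with a lower bound. A scaled copy of any parametric linear program can therefore be placed within an arbitrarily small rectangle, and such programs can have exponentially many corners [19].

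### The distribution of the optimal basis

The same calculation explains why badly conditioned bases do no harm: their probability carries the square of their determinant.

**Property 4.** *Let every variable have a shifted $\delta$-mesh. At the optimal pair, $(w_1,\dots,w_n)$ is uniformly distributed on $[0,1]^n$. Given that pair, the optimal basis is $B$ with probability proportional to $(\det A_B)^2\prod_{i\in B}\eta_i'/\xi_i'$.*

**Proof.** Write $D_B=(\det A_B)^2\prod_{i\in B}\eta_i'\prod_{i\notin B}\xi_i'$. By (2.2), (3.3) and the area formula, the optimal pair and basis have joint density $D_B$ on the set where all $w_i\in[0,1]$. This proves the second assertion. The map $(w_1,\dots,w_n)$ is injective on interior pairs by (1.1), and has Jacobian $\sum_BD_B$ by (3.2). Its value at the optimal pair therefore has density one on a subset of the cube, and that subset must have full measure. □

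This law for the basis is known as volume sampling [7].

## 4. Refinement

Let $g>0$ be the gap of the given interior pair, and put $\mu_r=2^{-r}g/n$. The convex program is solved in rounds.

- Round 0 solves the P-L program in which every variable has a shifted mesh of level $\mu_0$.
- Round $r\ge1$ takes $k=1,\dots,n$ in turn. It gives variable $k$ the mesh of level $\mu_r$, with a fresh shift, and reoptimizes by the parametric rule.

The later rounds are the simpler, and are considered first.

### Halving the error

**Theorem 2.** *Round $r$ ends with a pair whose gap is at most $2.3\cdot2^{-r}g$. For every $r\ge1$, the expected number of iterations in round $r$ is at most $4n^2$.*

**Proof.** At the end of the round every variable is on a staircase of level $\mu_r$, so the first assertion follows from Property 2.

Write $\mu=\mu_{r-1}$, and consider the replacement of the $k$th term. Let $\mathcal R$ be the union of all rectangles $[y_1,y_2]\times[u_2,u_1]$ such that

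$$\Phi_k(y_1,u_1)\le2.3\mu\quad\text{and}\quad\Phi_k(y_2,u_2)\le2.3\mu .$$

This set does not depend on the shifts. It is a projection of a closed set, and so is Borel. By Property 2 and (3.1), it contains the rectangle spanned by the old and new optimal positions.

Take $(y,u)$ and $(y',u')$ in $\mathcal R$ with $y<y'$ and $u>u'$. Let $(y_1,u_1)$ be the upper left vertex of a defining rectangle that contains the first point. Let $(y_2,u_2)$ be the lower right vertex of one that contains the second. By (1.2),

$$(y'-y)(u-u')\le(y_2-y_1)(u_1-u_2)\le\Phi_k(y_1,u_1)+\Phi_k(y_2,u_2)\le4.6\mu .$$

Thus $\mathcal R$ has thickness at most $4.6\mu$.

The other variables have meshes of level $\mu$ or $\mu/2$, and hence $0.3\mu$-meshes. Their current shifts are independent and uniform, because the schedule of replacements is fixed in advance. By Property 3 and Theorem 1, the expected number of iterations for this replacement is at most

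$$1+(n-1)\sqrt{4.6/0.3}\le4n .$$

A round has $n$ replacements. □

The argument also covers the equally spaced chord interpolation of [11], once it is shifted, provided that each $f_k$ is twice differentiable on $\mathbb R$ with $0<\alpha\le f_k''\le\beta$. Spacing $\Delta$ gives an $\alpha\Delta^2$-mesh whose staircases have gap at most $\beta\Delta^2/2$. Halving $\Delta$ then takes at most $2n^2\sqrt{\beta/\alpha}$ expected iterations. The meshes of Property 2 remove this dependence on curvature.

### Solving the first approximation

Round 0 must start from $(x^0,v^0)$. The quality of this pair can be measured one variable at a time. Define

$$P_i=\max\{|y-x_i^0|:\Phi_i(y,v_i^0)\le4g\},\qquad Q_i=\max\{|u-v_i^0|:\Phi_i(x_i^0,u)\le4g\},$$

and let $\chi=\max_iP_iQ_i/g$. These quantities are positive and finite because the pair is interior. For strictly convex quadratic terms, as an example, $\chi\le18$.

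Choose a basis $B$ such that

$$|(A_B^{-1}a_k)_i|\,P_k\le2P_i\qquad\text{for all }i\in B,\ k\notin B. \tag{4.1}$$

Such a basis is found by the exchanges of Knuth [16]: any violation of (4.1) identifies an exchange that more than doubles $|\det A_B|\prod_{i\in B}P_i$.

Make $x^0$ a basic solution by giving each nonbasic variable an artificial breakpoint at $x_k^0$. Then release these variables one at a time, in a fixed order. After each release, reoptimize by the parametric rule, treating the unreleased variables as constants. This scheme is modeled on Borgwardt's dimension-by-dimension method [2].

**Theorem 3.** *From an interior pair and a basis satisfying (4.1), both chosen before the shifts, the expected number of iterations in round 0 is at most*

$$8n^{5/2}\bigl(1+\lceil\log_2(1+m\chi)\rceil\bigr).$$

**Proof.** Consider the release of variable $k$. Let $I$ consist of $B$, $k$ and the variables released earlier. The program in the variables $I$ has rank $m$ and an interior pair, so the results of Sections 2 and 3 apply to it. Reoptimization starts from the optimal pair for $I-k$, which is a $k$-pair with $x_k=x_k^0$.

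Write $p=x_k-x_k^0$ and $q=v_k-v_k^0$. For any $k$-pair, summing (1.2) and using (1.1) gives

$$pq+\sum_{i\in I-k}\bigl[\Phi_i(x_i,v_i^0)+\Phi_i(x_i^0,v_i)\bigr]
=\sum_{i\in I-k}\bigl[\Phi_i(x_i,v_i)+\Phi_i(x_i^0,v_i^0)\bigr]\le4g. \tag{4.2}$$

At the final pair, variable $k$ is also on its staircase. There the same identities give

$$\sum_{i\in I}\bigl[\Phi_i(x_i,v_i^0)+\Phi_i(x_i^0,v_i)\bigr]\le4g\qquad\text{and}\qquad -pq\le4g. \tag{4.3}$$

At the initial pair $p=0$. By (4.2) and (4.3), both the initial and the final pair satisfy $|p|\le P_k$, and $|v_i-v_i^0|\le Q_i$ for $i\in B$. Since

$$q=\sum_{i\in B}(A_B^{-1}a_k)_i\,(v_i-v_i^0),$$

both satisfy $|q|\le2m\chi g/P_k$, by (4.1). These bounds on $|p|$ and $|q|$ extend to the rectangle that the two positions span. By (3.1), any negative value of $pq$ in this rectangle is no smaller than the value at the final pair. Hence all of the corners counted in Property 3 satisfy

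$$|pq|\le4g,\qquad|p|\le P_k,\qquad|q|\le2m\chi g/P_k .$$

With $L=\lceil\log_2(1+m\chi)\rceil$, this region is covered by the rectangles

$$|p|\le2^{-l}P_k,\qquad|q|\le2^{l+3}g/P_k,\qquad l=0,\dots,L.$$

Each has area $32g$, and $\delta=0.6g/n$. By Property 3 and Theorem 1, the release takes at most

$$1+(L+1)(n-1)\sqrt{32n/0.6}\le8n^{3/2}(L+1)$$

expected iterations. There are fewer than $n$ releases. □

Together, Theorems 2 and 3 give a feasible solution of error at most $\varepsilon$, with a dual certificate, after

$$O\bigl(n^{5/2}\log(2+m\chi)+n^2\log(2+g/\varepsilon)\bigr)$$

expected iterations.

Successive refinement is an old device in separable programming; see Meyer [18]. Hochbaum and Shanthikumar [13] showed that logarithmically many linear programs suffice, each of a size that grows with the largest subdeterminant of an integer matrix $A$. Polynomial methods that avoid this growth are known, among them those of Chubanov [5] and of Dong, Jiang, Lee, Padmanabhan and Ye [8]. These results do not bound a number of simplex iterations for general $A$.

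## 5. Linear programs

Consider finally the linear program

$$\text{Minimize }\hat cx\quad\text{subject to }Ax=b,\ x\ge0 .$$

With dual slacks $s=\hat c-\pi A$, the gap of the $k$th term is $x_ks_k$, and a pair is interior when $x>0$ and $s>0$.

The distributions in the proof of Property 2 are now exponential. The approximation of level $\mu$ is

$$\hat cx+\mu\sum_k\phi_k(x_k), \tag{5.1}$$

where $\phi_k$ has breakpoints and slopes

$$\gamma_k^{(h)}=e^{h+\sigma_k},\qquad c_k^{(h)}=-e^{-h-\sigma_k-1/2}.$$

Thus $\phi_k$ is a constant multiple of the chord interpolant of $-\ln x_k$. At the optimal pair for (5.1),

$$e^{-1/2}\mu\le x_ks_k\le e^{1/2}\mu\qquad\text{for all }k. \tag{5.2}$$

Because the breakpoints do not depend on $\mu$, the shifts need be drawn only once. All of the later rounds can then be replaced by one parametric path.

**Theorem 4.** *Let a linear program have an interior pair, and let $0<\mu<\mu_0$. Apply the P-L simplex algorithm to the fixed objective (5.1), starting from the optimal solution of level $\mu_0$ and using the parametric rule in the direction $\hat c$. It stops with a solution whose error in the linear program is at most $\sqrt e\,n\mu$, after an expected number of iterations at most*

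$$1+\sqrt e\;n^{3/2}\,\lceil\log_2(\mu_0/\mu)\rceil .$$

**Proof.** The error bound follows from (5.2).

Adjoin a free variable $x_0$ and the equation $x_0-\hat cx=0$. Give the original variables the terms $\phi_k$, which come from $e^{-1/2}$-meshes, and give $x_0$ the slope $1/\mu$. The resulting objective is (5.1) divided by $\mu$, so it has the same iterations. The starting solution is a $0$-pair with $v_0=1/\mu_0$. By Property 3, it suffices to count corners with $1/\mu_0\le v_0\le1/\mu$.

A $0$-pair with $v_0=t>0$ is optimal for (5.1) at level $1/t$. If $z^*$ is the optimal value of the linear program, (5.2) gives

$$z^*\le x_0\le z^*+\sqrt e\,n/t .$$

The corners with $T\le t\le2T$ thus have their positions in a fixed rectangle of area $\sqrt e\,n$. By Theorem 1, applied with $n+1$ variables, their expected number is at most $2n\sqrt{en}$. The range of $t$ is covered by $\lceil\log_2(\mu_0/\mu)\rceil$ such intervals. □

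Each of these iterations ends at the first breakpoint encountered. It is therefore an ordinary iteration of the bounded-variable simplex method, applied to the linear program that has one copy of $a_k$ for each piece of $\phi_k$.

For round 0, $P_k\le4g/s_k^0$ and $Q_k\le4g/x_k^0$, so that $\chi\le16g/\min_kx_k^0s_k^0$. If the products $x_k^0s_k^0$ are within a constant factor of one another, an error of $\varepsilon$ is reached in a total of

$$O\bigl(n^{5/2}\log n+n^{3/2}\log(2+g/\varepsilon)\bigr)$$

expected iterations.

The parametric rule has been analyzed under several other kinds of randomness. Borgwardt [2] and Spielman and Teng [21] make the constraint matrix random. Dadush and Hähnle [6] keep it fixed, and obtain bounds in terms of the width of the normal cones. Bach, Black, Huiberts and Kafer [1] perturb bounds and right-hand sides, and obtain a bound that grows as a power of the reciprocal of the feasibility tolerance. The closest precedent is the randomized polynomial algorithm of Kelner and Spielman [15], which reduces linear programming to a test of boundedness and restarts the parametric method with successively adjusted distributions. In Theorem 4 there is a single path, the random data are drawn once without reference to $A$, $b$ or $\hat c$, and the accuracy enters through its logarithm.

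By (5.2), the basic solutions along this path are weighted centers in the sense of Megiddo [17]. By Property 4, at each fixed level the logarithms of their weights are independent and uniform, and the basis is drawn with probability proportional to $(\det A_B)^2\prod_{i\in B}x_i/s_i$. Path-following methods halve the gap in $O(\sqrt n)$ Newton steps [20]. On a randomly shifted geometric mesh, the simplex algorithm achieves the same guarantee with $O(n)$ expected iterations in place of each Newton step.
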